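\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ii}{\mathbf{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Xt}{\mathbb X_{\mathrm{tree}}}
\newcommand{\Xm}{\mathbb X_{\mathrm{mesh}}}
\newcommand{\Xs}{\mathbb X_{\mathrm{soc}}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Note on Equivalence and Exactness for\\
Branch Flow Models with Line Shunts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou and Low have shown that their branch flow model with line shunts is
equivalent to the bus injection model, and that its second-order cone
relaxation is exact on radial networks without injection lower bounds.
This note derives both theorems from one identity. Once the linear
equations of the model are solved, the relaxed constraint on each line
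is a disc and the exact constraint is its boundary circle. Equivalence
follows by writing a point of the circle in polar form, and exactness by
sliding a point of the disc to the right.
\end{abstract}

\section{Introduction}

Branch flow models originate in the DistFlow equations of
\cite{BaranWuA,BaranWuB}. For lines without shunts, the second-order cone
programming (SOCP) relaxation of optimal power flow (OPF) is shown in
\cite{FarivarLow} to be exact on radial networks when injections have no
lower bounds, and equivalence with the bus injection model is established
in \cite{Bose}. Zhou and Low \cite{ZhouLow} carry both results over to
lines with shunts, by two separate arguments. For equivalence they pass
through an intermediate model with current phasors, construct maps to and
from each of the other models, and solve a linear system in the incidence
matrix. For exactness they prove a lemma comparing the two ends of a line,
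perturb six variables by a small amount, and check each constraint in turn.

The tools we use instead have precedents. Voltage products serve as
variables in \cite{Jabr}. They are related to branch variables by a linear
bijection between two relaxations in \cite{Bose} without shunts, and in
\cite{Coffrin} for a model with shunts and one current variable per line;
see also \cite{GethLiu}. Our identity \eqref{eq:key} underlies a
computation that appears as an inequality in
\cite[(46)--(47)]{Coffrin} and, in the case where both sides vanish, in
\cite{ZhouLow}. Moving a voltage product until its cone constraint is tight
is a known way to prove exactness in the bus injection model
\cite{SojoudiLavaei}, \cite[Theorem~1]{LowII}.

Our aim is a shorter, common proof of the two theorems of \cite{ZhouLow}.
The simplification is to change variables at each end of a line
separately, \emph{before} imposing any cone, coupling or cycle condition.
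The new variables are then free, so the linear equations never have to be
verified again, and a single identity serves the radial model, the mesh
model and the relaxation. The theorems themselves are not new. No result
from the cited papers is used in the proofs.

\section{Background}

\noindent\emph{Notations.}
We write $\ii:=\sqrt{-1}$ and $a^*$ for the conjugate of $a$. Inequalities
are read entrywise, and separately for real and imaginary parts.

The network is a connected graph $G$ with buses $1,\dots,N$ and $L$ lines.
It is radial if $G$ is a tree. The symbol $j\sim k$ stands for an
\emph{ordered} pair of adjacent buses, so a condition stated for all
$j\sim k$ applies at both ends of every line. A line has series impedance
$z_{jk}=z_{kj}\neq0$ and shunt admittances $y^m_{jk}$ at bus $j$ and
$y^m_{kj}$ at bus $k$, which may differ. Put
$\alpha_{jk}:=1+z_{jk}y^m_{jk}$.

\vspace{0.1in}\noindent\textbf{Bus injection model.}
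Since $1/z_{jk}+y^m_{jk}=\alpha_{jk}/z_{jk}$, the usual equations for the
injections $s$ and voltages $V$ can be written as
\begin{equation}
s_j=\sum_{k:j\sim k}\frac{\alpha_{jk}^*|V_j|^2-V_jV_k^*}{z_{jk}^*},
\qquad j=1,\dots,N.
\label{eq:bim}
\end{equation}
Their solutions $(s,V)\in\mathbb C^{2N}$ with $V_1=1$ form the set
$\mathbb V$.

\vspace{0.1in}\noindent\textbf{Branch flow models.}
The variable in \cite{ZhouLow} is $x=(s,v,\ell,S)$. The real numbers $v_j$
and $\ell_{jk}$ represent squared magnitudes of voltage and of sending-end
current, and $S_{jk}\in\mathbb C$ is the sending-end power. All the models
share the linear equations
\begin{subequations}\label{eq:lin}
\begin{align}
s_j&=\sum_{k:j\sim k}S_{jk},\qquad v_1=1,
\label{eq:lin.a}\\
|\alpha_{jk}|^2v_j-v_k
&=2\re(\alpha_{jk}z_{jk}^*S_{jk})-|z_{jk}|^2\ell_{jk},
\label{eq:lin.b}
\end{align}
\end{subequations}
for all $j$ and all $j\sim k$. With the abbreviation
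\begin{equation}
w_{jk}:=\alpha_{jk}^*v_j-z_{jk}^*S_{jk},
\label{eq:w}
\end{equation}
each model adds two of the following conditions, for all $j\sim k$:
\begin{subequations}
\begin{align}
|S_{jk}|^2&=v_j\ell_{jk},\label{eq:tight}\\
|S_{jk}|^2&\le v_j\ell_{jk},\label{eq:cone}\\
w_{jk}&=w_{kj}^*,\label{eq:herm}\\
w_{jk}&=|w_{jk}|\,e^{\ii(\theta_j-\theta_k)}.\label{eq:cycle}
\end{align}
\end{subequations}
Here \eqref{eq:cycle} must hold for some $\theta\in\mathbb R^N$ common to
all lines. It is the cycle condition $\angle w_{jk}=\theta_j-\theta_k$,
with angles taken modulo $2\pi$ and the angle of $0$ left free. The radial
model, the mesh model and the relaxation of \cite{ZhouLow} are
\begin{align*}
\Xt&:=\{x: \eqref{eq:lin},\ \eqref{eq:tight},\ \eqref{eq:herm}\},\\
\Xm&:=\{x: \eqref{eq:lin},\ \eqref{eq:tight},\ \eqref{eq:cycle}\},\\
\Xs&:=\{x: \eqref{eq:lin},\ \eqref{eq:cone},\ \eqref{eq:herm}\}.
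\end{align*}

\section{Branch flow model in free coordinates}

We begin by solving \eqref{eq:lin}.

\begin{lemma}\label{lem:free}
Every $(v,w)\in\mathbb R^N\times\mathbb C^{2L}$ with $v_1=1$ comes from
exactly one solution $x$ of \eqref{eq:lin}. This solution is given by
\eqref{eq:lin.a} and
\begin{subequations}\label{eq:par}
\begin{align}
z_{jk}^*S_{jk}&=\alpha_{jk}^*v_j-w_{jk},\label{eq:par.S}\\
|z_{jk}|^2\ell_{jk}&=|\alpha_{jk}|^2v_j-2\re(\alpha_{jk}w_{jk})+v_k,
\label{eq:par.l}
\end{align}
\end{subequations}
and it satisfies
\begin{equation}
|z_{jk}|^2\left(v_j\ell_{jk}-|S_{jk}|^2\right)=v_jv_k-|w_{jk}|^2.
\label{eq:key}
\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{eq:par.S} is \eqref{eq:w}, and substituting it turns
\eqref{eq:lin.b} into \eqref{eq:par.l}. As $z_{jk}\ne0$, these equations
and \eqref{eq:lin.a} define $S$, $\ell$ and $s$ for any $(v,w)$. To get
\eqref{eq:key}, multiply \eqref{eq:par.l} by $v_j$ and subtract the squared
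modulus of \eqref{eq:par.S}, whose right side is
$|\alpha_{jk}|^2v_j^2-2v_j\re(\alpha_{jk}w_{jk})+|w_{jk}|^2$.
\end{proof}

We call $(v,w)$ the \emph{coordinates} of $x$. By \eqref{eq:key}, condition
\eqref{eq:tight} is the circle $|w_{jk}|^2=v_jv_k$ and condition
\eqref{eq:cone} is the disc $|w_{jk}|^2\le v_jv_k$. In these coordinates,
therefore, none of the three sets depends on the impedances or the shunts.

\section{Equivalence and exact SOCP relaxation}

The two theorems below are proved in Section~\ref{sec:proofs}.

\subsection{Equivalence}

For $(s,V)\in\mathbb V$, let $h(s,V)$ be the solution of \eqref{eq:lin}
with coordinates
\begin{equation}
v_j=|V_j|^2,\qquad w_{jk}=V_jV_k^*.
\label{eq:h}
\end{equation}
This is the physical correspondence between the models. Indeed
\eqref{eq:par} becomes $S_{jk}=V_jI_{jk}^*$ and $\ell_{jk}=|I_{jk}|^2$ for
the terminal current $I_{jk}=(\alpha_{jk}V_j-V_k)/z_{jk}$, and by
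\eqref{eq:bim} the injection of $h(s,V)$ is $s$. As in \cite{ZhouLow},
$A\equiv B$ means that some bijection maps $A$ onto $B$.

\begin{theorem}[{\cite[Theorem 1]{ZhouLow}}]\label{thm:equiv}
On every network $\mathbb V\equiv\Xm\subseteq\Xt$, and the inclusion is an
equality if $G$ is a tree. The bijection can be chosen to agree with $h$
wherever no voltage is zero.
\end{theorem}

\begin{remark}
Solutions with a zero voltage belong to these sets, although the argument
in \cite{ZhouLow} divides by $V_j$. On such solutions $h$ need not be
injective: on the path $1\sim2\sim3$, all the voltages
$V=(1,0,e^{\ii\varphi})$ have the same image. We match these degenerate
solutions by cardinality, which is all that $\equiv$ requires. That step
can be skipped if voltages are assumed nonzero.
\qed
\end{remark}

\subsection{Exact SOCP relaxation for radial networks}

The OPF problem is
\begin{subequations}\label{eq:opf}
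\begin{align}
\min_x\ f(x)\quad\text{s.t.}\quad&x\in\Xt,\\
&\underline s\le s\le\overline s,\quad
\underline v\le v\le\overline v,\\
&0\le\ell\le\overline\ell.
\end{align}
\end{subequations}
Its SOCP relaxation has the larger set $\Xs$ in place of $\Xt$. As in
\cite{ZhouLow}, the cost $f$ does not involve $S$, does not decrease with
$s$, and increases strictly with $\ell$. The conditions for exactness are:
\begin{itemize}
\item[C1] All entries of $\underline s$, real and reactive, are $-\infty$.
\item[C2] $\re(\alpha_{jk})>0$ for all $j\sim k$.
\item[C3] $z_{jk}\ge0$ for all $j\sim k$, i.e., resistances and reactances
are nonnegative.
\end{itemize}
Condition C3 is not listed with the theorem in \cite{ZhouLow}, but the
proof there invokes it, and Remark~\ref{rem:sign} shows that the theorem is
false without it. The assumption in \cite{ZhouLow} that \eqref{eq:opf} is
feasible will not be needed.

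\begin{theorem}[{\cite[Theorem 2]{ZhouLow}}]\label{thm:exact}
Under C1--C3, all minimizers of the SOCP relaxation belong to $\Xt$ and
solve \eqref{eq:opf}.
\end{theorem}

\begin{remark}
The proof moves in the same direction as the perturbations of
\cite{FarivarLow,ZhouLow}, which in our coordinates is a real translation
of $w$. It goes all the way to the circle, so no small parameter appears.
As a result it turns \emph{any} feasible point of the relaxation, in one
step, into a feasible point of \eqref{eq:opf} with the same $v$ and no
larger $s$, $\ell$ or cost. Radiality is needed only afterwards, to
recover voltage phasors by Theorem~\ref{thm:equiv}.
\qed
\end{remark}

\begin{remark}\label{rem:sign}
It is observed in \cite{Ding} that negative reactance can destroy
exactness. For an example in the present setting take two buses with
$z_{12}=-\ii$ and no shunts, and impose C1. Let
$\underline v_j=\overline v_j=1$, $\overline s_j=-\ii$,
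$\overline\ell_{jk}=4$ and $f=\ell_{12}+\ell_{21}$. For
$w_{12}=w_{21}^*=a+\ii b$, Lemma~\ref{lem:free} gives
$\ell_{12}=\ell_{21}=2-2a$ and
\[
s_1=-b+\ii(a-1),\qquad s_2=b+\ii(a-1).
\]
The feasible set of the relaxation is thus $b=0$, $-1\le a\le0$. Its
minimizer is $a=0$, whereas the only feasible point of \eqref{eq:opf} is
$a=-1$.
\qed
\end{remark}

\section{Conclusion}

We have solved the linear equations of the branch flow model with line
shunts and expressed the slack in its cone constraint by the identity
\eqref{eq:key}. Equivalence (Theorem~\ref{thm:equiv}) and exactness
(Theorem~\ref{thm:exact}) both follow from this, with no intermediate
model, no incidence matrix, and no verification of the linear equations
at a perturbed point.

\section{Appendix: Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:equiv}}

\begin{proof}
By \eqref{eq:key}, a solution of \eqref{eq:lin} lies in $\Xm$ if and only
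if, for some $\theta$ and all $j\sim k$,
\begin{equation}
v_jv_k\ge0,\qquad w_{jk}=\sqrt{v_jv_k}\;e^{\ii(\theta_j-\theta_k)}.
\label{eq:polar}
\end{equation}

\emph{Proof of $\mathbb V\equiv\Xm$.}
The coordinates \eqref{eq:h} satisfy \eqref{eq:polar} with
$\theta_j=\angle V_j$, so $h$ maps into $\Xm$. Let $x\in\Xm$ have no zero
$v_j$. Then $v>0$, because $v_1=1$, adjacent entries have the same sign,
and $G$ is connected. By \eqref{eq:polar}, the vector
$V_j:=\sqrt{v_j}\,e^{\ii(\theta_j-\theta_1)}$ solves \eqref{eq:h} with
$V_1=1$. No other vector does, since $V_k=(w_{jk}/V_j)^*$ along each line.
As \eqref{eq:bim} determines $s$ from $V$, the map $h$ is a bijection
between the parts of $\mathbb V$ and $\Xm$ with no zero voltage.

The two remaining parts have equal cardinality, so this bijection extends.
They are empty if $N=1$ and single points if $N=2$. If $N\ge3$ both have
the cardinality of $\mathbb R$: they lie in Euclidean spaces and contain,
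respectively, the solutions with $V=(1,0,r,\dots,r)$, $r>0$, and their
pairwise distinct images under $h$.

\emph{Proof of $\Xm\subseteq\Xt$.}
Exchanging $j$ and $k$ conjugates the formula for $w_{jk}$ in
\eqref{eq:polar}. This gives \eqref{eq:herm}.

\emph{Proof of $\Xt\subseteq\Xm$ for a tree.}
Root the tree at bus $1$. Given $x\in\Xt$, set $\theta_1:=0$ and
$\theta_k:=\theta_j-\angle w_{jk}$ for each child $k$ of $j$. Then
\eqref{eq:cycle} holds from parent to child, and by \eqref{eq:herm} also
from child to parent.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

\begin{proof}
Let $x$ be feasible for the relaxation. By \eqref{eq:key} we have
$|w_{jk}|^2\le v_jv_k$, so there is a smallest real $t_{jk}\ge0$ with
\[
|w_{jk}+t_{jk}|^2=v_jv_k,
\]
and $t_{jk}=t_{kj}$ by \eqref{eq:herm}. By Lemma~\ref{lem:free}, the point
$\tilde x$ with coordinates $(v,w+t)$ lies in $\Xt$ and has
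\[
\tilde s_j=s_j-\sum_{k:j\sim k}\frac{z_{jk}t_{jk}}{|z_{jk}|^2},
\qquad
\tilde\ell_{jk}=\ell_{jk}-\frac{2\re(\alpha_{jk})t_{jk}}{|z_{jk}|^2}.
\]
Thus $\tilde s\le s$ by C3 and $\tilde\ell\le\ell$ by C2. In view of C1,
the only bound left to check is $\tilde\ell_{jk}\ge0$ where $t_{jk}>0$.
There \eqref{eq:cone} is strict at $x$, and $\ell_{jk}\ge0$, so $v_j>0$ and
$\tilde\ell_{jk}=|\tilde S_{jk}|^2/v_j\ge0$. Hence $\tilde x$ is feasible
for \eqref{eq:opf}, and so also for the relaxation.

If $x\notin\Xt$ then some $t_{jk}>0$, so $\tilde\ell_{jk}<\ell_{jk}$ and
$f(\tilde x)<f(x)$. A minimizer of the relaxation therefore lies in $\Xt$,
and it solves \eqref{eq:opf} because $\Xt\subseteq\Xs$.
\end{proof}

\end{document}
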